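# CONVERGENCE CRITERIA FOR INERTIAL, S-TYPE AND TSENG-TYPE ALGORITHMS WITH CONSTANT PARAMETERS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study explicit iteration processes with constant coefficients and finite memory. They include all combinations of inertial, Mann, S-type and unconstrained Tseng steps. Under nondegeneracy conditions satisfied by the usual fixed point schemes, we determine exactly which of them work in all Banach spaces. A process converges for all contractions if and only if its weights preserve a suitable partial order on the integers. Otherwise it cycles for a contraction of some $\ell_p^J$. It is bounded for all nonexpansive mappings with a fixed point, and convergent for those in finite dimension, if and only if its weights are nonnegative and aperiodic. Its residual is then $O(1/\sqrt n)$ in every normed space. Without any nondegeneracy condition, we prove that no process converges, in all Banach spaces, for all accretive operators having a zero and a prescribed Lipschitz constant. In particular, the inertial normal S-iteration fails for some contraction whenever its constant inertial parameter lies in $(0,1)$.

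**Mathematics Subject Classification.** 47J25, 47J26, 47H09, 47H06.

**Keywords.** Normal S-iteration, inertial method, Tseng's extragradient method, accretive operator.

## 1. INTRODUCTION

Many nonlinear problems ask for a fixed point of a mapping $T$, or a zero of an operator $A$, on a real Banach space $X$. Variational inequalities are a standard source of both problems. Picard's iteration finds the fixed point of every contraction. For nonexpansive mappings one uses the iteration of Mann [17],
$$x_{n+1}=(1-\beta)x_n+\beta Tx_n,\qquad \beta\in(0,1).\tag{1.1}$$
Ishikawa [15] proved that its bounded orbits satisfy $x_n-Tx_n\to0$ in every Banach space, and the rate is $O(1/\sqrt n)$ [2, 4, 9]. Reich [20] proved weak convergence in uniformly convex spaces with Fréchet differentiable norm.

The search for faster methods has produced many longer schemes. Among them are the S-iteration [1], the normal S-iteration of Sahu [21], and its inertial version [10],
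$$\begin{cases}z_n=x_n+\alpha(x_n-x_{n-1}),\\ y_n=(1-\beta)z_n+\beta Tz_n,\\ x_{n+1}=Ty_n.\end{cases}\tag{1.2}$$

On the other hand, monotone Lipschitz problems in Hilbert space are solved by the method of Tseng [24]. Without constraints it reads
$$y_n=x_n-\mu Ax_n,\qquad x_{n+1}=y_n-\mu(Ay_n-Ax_n).\tag{1.3}$$
Sahu and Singh [22] inserted Tseng's operator into (1.2) and studied the resulting algorithm for pseudo-monotone variational inequalities. Their analysis uses the inner product, as do the general sufficient conditions for inertial schemes in [8, 18]. Shehu [23] extended (1.3) to monotone operators $A:X\to X^*$ by means of duality mappings. For operators $A:X\to X$, the related question whether Ishikawa's method for Lipschitz pseudocontractions [14] extends to Banach spaces is raised in [7].

The formulas (1.1)–(1.3) and their combinations make sense in any normed space, which is where the normal S-iteration was introduced. So it is natural to ask: *which combinations of these steps keep the guarantees of the Picard and Mann iterations?*

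In this article, we answer this question for constant parameters. Up to a term coming from the initial data, each point $u_n$ at which a process evaluates $T$ has the form $\sum_{k<n}h(n,k)Tu_k$. The answer depends on the weights $h(n,k)$ and is different for each of three classes of problems. The nondegeneracy conditions (C1)–(C3) used below are stated in Section 3.

- **Contractions** (Theorem 3.8, under (C1)–(C3)). A process converges for all contractions of Banach spaces exactly when its weights preserve an admissible order on $\mathbb Z$. Otherwise it cycles for a contraction of a finite-dimensional $\ell_p$ space. Negative weights can occur in a convergent process, but (1.2) cycles for every $\alpha\in(0,1)$.
- **Nonexpansive mappings** (Theorem 3.9, under (C2)). Consider nonexpansive mappings with a fixed point. A process is bounded for all of them, and convergent in finite dimension, exactly when it satisfies (C1) and its weights are nonnegative and aperiodic. The rate $O(1/\sqrt n)$ and Reich's theorem then extend to it.
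- **Lipschitz accretive operators** (Theorem 3.10). No process works in all Banach spaces, whatever its step sizes, memory or number of stages. This applies to (1.3) and to the unconstrained algorithm of [22] with constant parameters.

The exponent $p$ and the dimension in our cycles depend on the process. Thus we claim nothing negative about a fixed $L_p$ space, and the Hilbert space theorems are unaffected.

Two lines of work are closest to ours. For nonnegative weights, [3, 4, 9] bound the iterates through random walks and recursive transport problems; see [5] for recent developments. We borrow from these papers the use of two random walks and of an extremal orbit in $\ell_\infty$. In the numerical analysis of differential equations, sign conditions characterize contractivity and uniform boundedness of Runge–Kutta and general linear methods [13, 16]. Those results do not decide convergence for a fixed Lipschitz mapping, and Example 4.2 shows that the sign condition is not necessary for contractions. Cycles, including circular ones, are used to refute optimization methods in Euclidean space in [11, 12]. To our knowledge, the three theorems above are new.

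Section 2 collects the tools. Section 3 defines the processes and proves the results. Section 4 works out examples, and Section 5 concludes.

## 2. PRELIMINARIES

All spaces are real, and $\ell_p^J$ is $\mathbb R^J$ with the $p$-norm. The letter $c$ denotes positive constants that may change from line to line. Given a pseudometric $d$, a real function $f$ is *$d$-Lipschitz* if $|f_j-f_k|\le d(j,k)$ for all $j,k$.

**Definition 2.1.** A mapping $T:X\to X$ is a *$q$-contraction* if it is $q$-Lipschitz with $q<1$, and *nonexpansive* if it is $1$-Lipschitz. An operator $A:X\to X$ is *accretive* if
$$\|x-y+\lambda(Ax-Ay)\|\ge\|x-y\|\quad\text{for all }x,y\in X,\ \lambda>0.$$
It is *strongly accretive* if $A-\eta I$ is accretive for some $\eta>0$.

Suppose that $S=I-tA$ is a $q$-contraction for some $t>0$. Then $A-t^{-1}(1-q)I=t^{-1}(qI-S)$ is accretive, so $A$ is strongly accretive. If $X$ is complete, $A$ also has a unique zero.

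**Lemma 2.2** ([19]). *A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant. The extension can be chosen with the same upper and lower bounds.*

**Lemma 2.3** ([6]). *Let $T$ be nonexpansive on a uniformly convex Banach space. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.4.** *Let $\varphi$ be $d$-Lipschitz on $\mathbb Z$, let $V\subset\mathbb Z$ be finite, and let $\delta>0$. There is a $d$-Lipschitz $\varphi'$ with $\varphi-\delta\le\varphi'\le\varphi$ such that $\varphi'=\varphi-\delta$ on $V$, and $\varphi'_k=\varphi_k$ whenever*
$$\varphi_k-\varphi_j+\delta\le d(j,k)\quad\text{for all }j\in V.\tag{2.1}$$

*Proof.* Take $\varphi'_k=\min\{\varphi_k,\ \min_{j\in V}(\varphi_j-\delta+d(j,k))\}$. □

**Lemma 2.5.** *Let $X$ be a finite-dimensional space of continuous functions on a compact set carrying a probability measure of full support. A mapping of $X$ that is $q$-Lipschitz for the supremum norm is $(q+o(1))$-Lipschitz for the $L_p$ norm as $p\to\infty$.*

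*Proof.* The $L_p$ norms increase to the supremum norm. By Dini's theorem, the convergence is uniform on the unit sphere of $X$. □

## 3. MAIN RESULTS

We write our algorithms in the form used for general linear methods (cf. [13]).

**Algorithm 3.1.** Fix real matrices $M\in\mathbb R^{r\times r}$, $B\in\mathbb R^{r\times s}$, $E\in\mathbb R^{s\times r}$ and a strictly lower triangular $D\in\mathbb R^{s\times s}$. Suppose that every row of $[M\ B]$ and of $[E\ D]$ sums to one. Given $T:X\to X$, define
$$\begin{cases}\xi_0\in X^r,\\ U_n=E\xi_n+D\,T(U_n),\\ \xi_{n+1}=M\xi_n+B\,T(U_n),\end{cases}\qquad n\ge0,\tag{3.1}$$
where $U_n=(u_{ns},\dots,u_{ns+s-1})$ and $T$ acts on each entry.

We call (3.1) a *process* and $(u_n)$ a *run*. A run *converges* to $x$ if $u_n$ and all entries of $\xi_n$ tend to $x$. A *cycle* is a nonconstant periodic run.

- Taking $\xi_n=(x_n,x_{n-1})$ and $U_n=(z_n,y_n)$ gives (1.2).
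- Writing $A=I-T$ turns (1.3) into a process with $s=2$. The algorithm of [22], with $C=X$ and constant parameters, becomes a process with $s=4$.
- Periodic parameters are covered by enlarging $s$.

For $n,k\in\mathbb Z$ and $0\le i,j<s$, define the *weights*
$$h(ns+i,ks+j)=\begin{cases}(EM^{n-k-1}B)_{ij},&k<n,\\ D_{ij},&k=n,\\0,&k>n.\end{cases}$$
Thus $h(n+s,k+s)=h(n,k)$, and $h(n,k)=0$ for $k\ge n$. Put $Hf(n)=\sum_kh(n,k)f_k$. We use the following conditions.

**(C1)** The spectral radius of $M$ is less than one.

**(C2)** $h(n,n-1)>0$ for all $n$.

**(C3)** There are $\gamma\in\mathbb R$ and a real sequence $(\tau_n)_{n\in\mathbb Z}$ with $\tau_{n+s}=\tau_n+s$ and $H\tau=\tau-\gamma$.

Condition (C1) says that all runs for $T=0$ converge to $0$. It gives $H1=1$ and $|h(n,k)|\le c\theta^{n-k}$ for some $\theta<1$. Condition (C2) says that each point gives positive weight to the latest value of $T$. We then put $\kappa=\min\{1,\min_nh(n,n-1)\}$. Condition (C3) asks for a steady run of the translation $x\mapsto x+\gamma$. When it holds we fix $\tau$. Note that $\tau_n-n$ is bounded and that distinct values of $\tau$ are uniformly separated.

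We first prove six propositions.

**Proposition 3.2.**

(a) *Assume (C1), and let $(v_k)_{k\in\mathbb Z}$ have at most linear growth. The recursion (3.1), with $v_k$ in place of $Tu_k$, has exactly one two-sided solution of at most linear growth, and this solution satisfies $u=Hv$. This remains true without the row sum conditions, and for matrices whose entries are linear operators on a finite-dimensional $X$.*

(b) *Assume (C1) and $T0=0$. Let the entries of $\xi_0$ have norm at most $\Delta$, and put $u_k=0$ for $k<0$. Then*
$$u=H(Tu)+e,\qquad e_n=0\ \ (n<0),\qquad\|e_n\|\le c\Delta\theta^n\ \ (n\ge0).\tag{3.2}$$
*If $Tu_n$ tends to $x$, strongly or weakly, so do the entries of $\xi_n$.*

(c) *Under (C1), condition (C3) holds if $1$ is an algebraically simple eigenvalue of the restriction $\Pi$ of $H$ to $s$-periodic sequences. This is the case if $s=1$, or if $h\ge0$ and (C2) holds.*

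(d) *If all runs converge to a fixed point for every nonexpansive $T:\mathbb R\to\mathbb R$ that has one, then (C1) and (C3) hold.*

*Proof.* (a) With $V_n=(v_{ns},\dots,v_{ns+s-1})$, the solution is $\xi_n=\sum_{j\ge1}M^{j-1}BV_{n-j}$. The difference of two solutions satisfies $\xi_n=M^j\xi_{n-j}$ for all $j$, so it vanishes.

(b) Use $\xi_n=M^n\xi_0+\sum_{k=0}^{n-1}M^{n-k-1}BT(U_k)$ and $(I-M)^{-1}B\mathbf 1=\mathbf 1$.

(c) The sequence $\operatorname{lag}_n=\sum_kh(n,k)(n-k)$ is $s$-periodic. If $1$ is simple, the constants complement the range of $I-\Pi$. So we can solve $(I-\Pi)\psi=\gamma-\operatorname{lag}$ for $\psi$ and $\gamma$, and take $\tau_n=n+\psi_n$. If $h\ge0$ and (C2) holds, then $\Pi$ is an irreducible stochastic matrix, so $1$ is simple.

(d) The choice $T=0$ gives (C1). If $1$ is not simple, there is a nonconstant periodic $\psi$ with $H\psi=\psi-\gamma$ for some $\gamma$. Take a bounded nonexpansive $T$ that equals $x+\gamma$ on the values of $\psi$. It has a fixed point, and by (a), $\psi$ is a cycle. This is a contradiction. □

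All combinations in (3.1) are affine, so we may always translate a given fixed point to $0$.

Let $P$ be a positive multiple of $s$, and let $R=P/(2\pi)$. We wind $\tau$ around a circle by setting
$$\rho_P(j,k)=2R\Big|\sin\frac{\tau_j-\tau_k}{2R}\Big|,\qquad\varphi^a_k=R\sin\frac{\tau_k-a}{R}\quad(a\in\mathbb R).$$
The pseudometric $\rho_P$ is $P$-periodic in each variable and tends pointwise to $|\tau_j-\tau_k|$ as $P\to\infty$. Call $(m,n)$ *reduced* if $0<\tau_m-\tau_n\le P/2$. Every pair with $\rho_P>0$ becomes reduced after shifting an entry by a multiple of $P$ and, if necessary, exchanging the entries.

**Proposition 3.3.** *Assume (C1) and (C3). Each $\varphi^a$ is $\rho_P$-Lipschitz, and $H\varphi^a=\varphi^{a+\gamma}+O(1/P)$ uniformly in $a$ and the index. If $(m,n)$ is reduced and $a=(\tau_m+\tau_n)/2$, then $\varphi^a_m-\varphi^a_n=\rho_P(m,n)$.*

*Proof.* The first and last statements follow from
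$$\varphi^a_j-\varphi^a_k=2R\sin\frac{\tau_j-\tau_k}{2R}\,\cos\frac{\tau_j+\tau_k-2a}{2R}.\tag{3.3}$$
To compute $H\varphi^a(n)$, expand $R\sin((x-a)/R)$ at $x=\tau_n-\gamma$. The linear term vanishes by (C3). The remainder is at most $(2R)^{-1}\sum_k|h(n,k)|(\tau_k-\tau_n+\gamma)^2$. □

The next proposition produces cycles. Let $Y$ be a finite-dimensional space of continuous functions on a compact set. We suppose that $Y$ contains the constants, and we give it the supremum norm. Let $\tilde Hf(n)=\sum_k\tilde h(n,k)f_k$, where $\tilde h(n,k)=\tilde h(n+s,k+s)$ are linear operators on $Y$, absolutely summable in $k$. The basic case is $Y=\mathbb R$ and $\tilde H=H$.

**Proposition 3.4.** *Let $q\in(0,1)$, and let $d\ne0$ be a pseudometric on $\mathbb Z$ that is $P$-periodic in each variable. Suppose that, whenever $d(m,n)>0$, there are $d$-Lipschitz sequences $\varphi,\varphi'$ and $b\in Y$ with $0\le b\le1$ such that $f=(1-b)\varphi+b\varphi'$ satisfies*
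$$d(m,n)\le q\|\tilde Hf(m)-\tilde Hf(n)\|.$$
*Then there are $J\in\mathbb N$, a $q$-contraction $S$ of $Y^J$ with the supremum norm, and a nonconstant periodic sequence $u$ in $Y^J$ with $u=\tilde H(Su)$.*

*Proof.* Choose one $f$ for each of the finitely many pairs modulo $P$. Use these as the coordinates of a periodic sequence $v$ in $Y^J$, and put $u=\tilde Hv$. Then $d(m,n)\le q\|u_m-u_n\|$ for all $m,n$, so $u$ is nonconstant.

For each coordinate, the maps $u_k\mapsto\varphi_k$ and $u_k\mapsto\varphi'_k$ are therefore well defined and $q$-Lipschitz. Extend them to $F,F':Y^J\to\mathbb R$ by Lemma 2.2. Let the corresponding coordinate of $Sx$ be $(1-b)F(x)+bF'(x)$. This is a pointwise convex combination, so $S$ is $q$-Lipschitz. Finally, $Su_k=v_k$. □

Given a preorder $\succeq$ on $\mathbb Z$, call $f$ *increasing* if $m\succeq n$ implies $f_m\ge f_n$. The preorder is *invariant* if it is unchanged by translation by $s$ and $H$ maps bounded increasing sequences to increasing sequences. An *admissible order* is an invariant preorder, different from equality, such that
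$$m\succeq n,\ m\ne n\quad\Longrightarrow\quad m>n\ \text{ and }\ \tau_m>\tau_n.$$
If $h\ge0$, the relation $m-n\in\{0,s,2s,\dots\}$ is an admissible order.

**Proposition 3.5.** *Assume (C1) and (C2). Let $\succeq$ be an invariant preorder with $m\succeq n$ for some $m>n$. Then for every integer $j$ there is $k<j$ with $j\succeq k$.*

*Proof.* Let $Z=\{k:m-1\succeq k\}$. The sequence $-1_Z$ is increasing, so $H1_Z(m)\le H1_Z(n)$. If $m-1$ were the least integer in $Z$, this would read $h(m,m-1)\le0$. Hence $m-1$ also dominates a smaller integer. Induction and periodicity finish the proof. □

**Proposition 3.6.** *Assume (C1)–(C3). If some weight is negative, there is a nonexpansive $T:\ell_\infty\to\ell_\infty$ with $T0=0$ and a run with $\|u_n\|\to\infty$.*

*Proof.* **Step 1: an extremal run.** Consider all runs of nonexpansive mappings of $\ell_\infty$ that fix $0$, with initial entries in the unit ball. This family contains copies of the corresponding scalar runs, and it is closed under countable $\ell_\infty$-products. Taking a product of maximizing sequences, we obtain one run $(u_n)$, of a mapping $T$, that maximizes all the quantities $\|u_n\|$ and $\|u_m-u_n\|$ at once.

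Let $F:\ell_\infty\to\mathbb R$ be nonexpansive with $F(0)=0$. Apply the process to $(x,t)\mapsto(Tx,F(x))$, with zero initial data in the new coordinate. Maximality gives
$$\|u_n\|\ge\Big|\sum_{k\ge0}h(n,k)F(u_k)\Big|,\qquad\|u_m-u_n\|\ge\Big|\sum_{k\ge0}\big(h(m,k)-h(n,k)\big)F(u_k)\Big|.\tag{3.4}$$

**Step 2: separation.** A constant run of the identity shows that $\|u_n\|\ge1$. Next take the scalar mapping that moves each point towards $0$ by $|\gamma|$, stopping at $0$. For a suitable $a=O(n)$, it acts as translation by $\gamma$ on $\tau_0+a,\dots,\tau_n+a$. By Proposition 3.2(a), these numbers begin a run with initial data $O(n)$. Rescaling this run and using maximality, we get
$$\|u_i-u_j\|\ge c|\tau_i-\tau_j|/n\qquad(0\le i,j\le n).\tag{3.5}$$

Put $\sigma_n=\operatorname{dist}(u_n,\{0,u_0,\dots,u_{n-1}\})$. If $n$ maximizes the periodic sequence $\tau_n-n$, then $\tau_n-\tau_k\ge1$ for $k<n$, so $\sigma_n\ge c/n$. For every $n$, inequality (3.4) with $F(x)=(\sigma_n-\|x-u_n\|)_+$ gives $\sigma_{n+1}\ge\kappa\sigma_n$. Hence $\sigma_n\ge c/n$ for all $n\ge s$. Use this for small $|i-j|$ and (3.5) for large $|i-j|$. We obtain $c_0>0$ such that
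$$\|u_i-u_j\|\ge c_0|i-j|/n\qquad(s\le i,j\le n).\tag{3.6}$$

**Step 3: growth.** Let $\omega_n=\sum_k\max\{-h(n,k),0\}$, and let $l(n)$ be the least $l\ge0$ with $\omega_{n-l}>0$. Put $\chi_n=a(\kappa/2)^{l(n)}$, with a small $a\in(0,1]$. If $\omega_n=0$, then $H\chi(n)\ge\kappa\chi_{n-1}=2\chi_n$. By periodicity, we can therefore choose $a$, and then $\varepsilon\in(0,1]$, so that
$$H\chi(n)-\chi_n+\omega_n-\varepsilon\operatorname{lag}_n\ge c_1>0\quad\text{for all }n.$$
Let $\eta=\min\{1/4,c_0/5\}$, let $N$ be large, and set
$$g_n=\tfrac12+\eta\big(\varepsilon\log(n/N)+\chi_n/n\big).$$

We prove by induction that $\|u_n\|\ge g_n$ for $n\ge N$. For $n\le2N$ this follows from $g_n\le1$. For $n>2N$, define $F(0)=0$ and
$$F(u_k)=g_k-\frac\eta n\,1_{\{h(n,k)<0\}}\qquad(n/2\le k<n).$$
Then $0\le F(u_k)\le\|u_k\|$ and $|F(u_i)-F(u_j)|\le5\eta|i-j|/n$. By (3.6) and Lemma 2.2, $F$ has a nonexpansive extension with values in $[0,1+\log n]$. The indices $k<n/2$ contribute an exponentially small amount to (3.4). Expanding $\log k$ and $1/k$ at $n$, we obtain
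$$\|u_n\|\ge g_n+\frac\eta n\big(H\chi(n)-\chi_n+\omega_n-\varepsilon\operatorname{lag}_n\big)-\frac c{n^2},$$
with $c$ independent of $N$. If $N$ is large, the right side is at least $g_n$. □

For a nonzero weight $h(n,k)$, call $n-k-1$ its *excess*. The process is *aperiodic* if the excesses have greatest common divisor one.

**Proposition 3.7.** *Assume (C1), (C2), $h\ge0$ and aperiodicity. Let $T$ be nonexpansive on a normed space, with $T0=0$. In the notation of (3.2), there is a constant $c$, depending only on the process, such that for all $n\ge0$,*
$$\|u_n\|\le c\Delta,\qquad\sum_{k<n}\theta^{n-k}\|u_n-u_k\|\le\frac{c\Delta}{\sqrt{n+1}}.\tag{3.7}$$

*Proof.* The first bound follows from $\|u_n\|\le\max_{k<n}\|u_k\|+\|e_n\|$.

Let $I_t,J_t$ be independent Markov chains on $\mathbb Z$ with transition probabilities $h$, first started at $(0,0)$. Condition (C3) holds by Proposition 3.2(c). The sequence $\tau_{I_t}+\gamma t$ is a martingale with variance $O(t)$. So, with probability at least $1/2$, $I_t$ lies in a fixed set of $O(\sqrt{t+1})$ integers. The Cauchy–Schwarz inequality gives
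$$\mathbb P(I_t=J_t)=\sum_j\mathbb P(I_t=j)^2\ge c/\sqrt{t+1}.$$

Call $t$ a *renewal* if $I_t=J_t\in s\mathbb Z$. By (C2), a meeting leads to a renewal within $s-1$ steps with probability at least $\kappa^{2s}$. Hence the expected number of renewals in $[0,t]$ is at least $c\sqrt t$. Let $\pi_t$ be the probability of no renewal in $[1,t]$. For $0\le k\le t$, the events that $k$ is a renewal and $(k,k+t]$ contains none are disjoint. Summing their probabilities gives $\pi_t\le c/\sqrt t$.

A path from $0$ with $t$ steps and total excess $x$ ends at $-t-x$. By inserting unit steps, any finite sum of excesses can be realized by paths of all sufficiently large lengths. By aperiodicity, two such sums are consecutive integers. Hence, for every $n$, the pair of chains can reach $(n+1,n)$ up to a simultaneous shift by a multiple of $s$.

Cutting such a path at its last renewal, we may suppose that it has no renewal after time $0$. The Markov property and the bound on $\pi_t$ now give
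$$\mathbb P_{n+1,n}(I_k\ne J_k\text{ for all }k\le t)\le c/\sqrt t.\tag{3.8}$$
The constant is uniform, since only the residue of $n$ modulo $s$ matters.

By (3.2),
$$\|u_m-u_n\|\le\sum_{i,j}h(m,i)h(n,j)\|u_i-u_j\|+\|e_m\|+\|e_n\|.$$
Iterate this from $(n+1,n)$ until the chains meet or $t$ steps have passed. By (3.8),
$$\|u_{n+1}-u_n\|\le\frac{c\Delta}{\sqrt t}+\mathbb E\sum_{k<t}\big(\|e_{I_k}\|+\|e_{J_k}\|\big).$$
The chains decrease strictly, so the last sum is always $O(\Delta)$. It is $O(\Delta\theta^{n/2})$ if $I_t,J_t\ge n/2$. For $t=\lfloor\varepsilon n\rfloor$ with a small fixed $\varepsilon$, Chebyshev's inequality shows that this event has probability $1-O(1/n)$. Thus $\|u_{n+1}-u_n\|\le c\Delta/\sqrt{n+1}$. To obtain (3.7), telescope for $k\ge n/2$ and use boundedness for $k<n/2$. □

We can now prove the three main theorems.

**Theorem 3.8.** *For a process satisfying (C1)–(C3), the following are equivalent.*

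(a) *For every contraction of a Banach space, every run converges to the fixed point.*

(b) *The process has no cycle for any contraction of any $\ell_p^J$ with $2\le p<\infty$ and $J\in\mathbb N$.*

(c) *There is an admissible order.*

*Proof.* Clearly (a) implies (b).

**(b) ⇒ (c).** We may assume that some weight is negative.

*Step 1: almost invariant pseudometrics.* Fix a large $P$, and put $q=1-P^{-2}$. For a pseudometric $d$ that is $P$-periodic in each variable, let
$$\Phi(d)(m,n)=\max\{Hf(m)-Hf(n):f\text{ is }d\text{-Lipschitz}\}.$$
This is again such a pseudometric, and $\Phi$ is monotone and positively homogeneous. The sequence $d_0=0$, $d_{k+1}=\rho_P+q\Phi(d_k)$ is nondecreasing. Each term is invariant under simultaneous shifts by $s$.

Suppose that this sequence is unbounded. Divide $d_k\le\rho_P+q\Phi(d_k)$ by $\max d_k$. Pass to a subsequence along which the normalized pseudometrics converge, together with maximizers $f$ chosen so that $f_0=0$. We obtain $d\ne0$ with $d\le q\Phi(d)$. Propositions 3.4 and 3.2(a) and Lemma 2.5 then give a cycle, contrary to (b).

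So $d_k$ increases to a finite limit $d\ge\rho_P$. For each $\varepsilon>0$ we eventually have $d_k\ge(1-\varepsilon)d$, whence $q\Phi(d)\le d$. Let $d_P$ be the least multiple of $d$ that dominates $\rho_P$. Then
$$q\Phi(d_P)\le d_P,\qquad d_P\ge\rho_P,\qquad d_P(m,n_P)=\rho_P(m,n_P)\tag{3.9}$$
for some reduced pair $(m,n_P)$ with $0\le m<s$.

Let $P\to\infty$ along a subsequence on which $m$ is fixed and $d_P$ converges pointwise to some $d_\infty$, with $d_\infty(i,j)\in[|\tau_i-\tau_j|,\infty]$. Define
$$i\succeq j\quad\Longleftrightarrow\quad d_\infty(i,j)=\tau_i-\tau_j.$$
This is a preorder by the triangle inequality, and it is unchanged by translation by $s$.

*Step 2: the preorder is invariant.* A bounded increasing sequence is a constant plus an integral of increasing indicator functions. So it suffices to consider an increasing $1_Z$. For a finite set $W$, choose $\delta>0$ smaller than all the positive numbers
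$$d_\infty(k,j)-\tau_k+\tau_j\qquad(k\in W\setminus Z,\ j\in W\cap Z).$$
Apply Lemma 2.4 with $\varphi=\varphi^0$, $d=d_P$ and $V=W\cap Z$. Since $\varphi^0\to\tau$ pointwise, we have $\varphi'=\varphi-\delta1_Z$ on $W$ for large $P$.

Let $i\succeq j$. By (3.9), $q(H\varphi'(i)-H\varphi'(j))\le d_P(i,j)$. Both $d_P(i,j)$ and $H\varphi(i)-H\varphi(j)$ tend to $\tau_i-\tau_j$. Letting $P\to\infty$ and dividing by $\delta$, we get
$$H1_Z(i)-H1_Z(j)\ge-\sum_{k\notin W}\big(|h(i,k)|+|h(j,k)|\big).$$
Now let $W$ increase to $\mathbb Z$.

*Step 3: the preorder is not equality.* Suppose, to the contrary, that $d_\infty(i,j)>|\tau_i-\tau_j|$ for all $i\ne j$. Write $n=n_P$. By (3.9), $n\to-\infty$, and so $\rho_P(m,n)\to\infty$.

Let $l\ge0$ be least such that $h(m-l,j)<0$ for some $j$, and fix such a $j$. Take $\varphi=\varphi^a$ with $a=(\tau_m+\tau_n)/2-(l+1)\gamma$. Given $w\in\mathbb N$, choose
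$$0<\delta<\min_{0<|k-j|\le w}\big(d_\infty(j,k)-|\tau_j-\tau_k|\big),$$
and apply Lemma 2.4 with $d=d_P$ and $V=\{j\}$. For large $P$, condition (2.1) holds when $0<|k-j|\le w$. It also holds when $|k-n|\le w$, since then $\varphi_k-\varphi_j=-\rho_P(m,n)+O(1)$.

Define $f^0=\varphi'$ and $f^{i+1}=\max\{Hf^i,H^{i+1}\varphi\}$. By (3.9), $q^if^i$ is $d_P$-Lipschitz. The differences $g^i=f^i-H^i\varphi$ satisfy $g^{i+1}=(Hg^i)_+$. Moreover $|g^0|\le\delta$, $g^0_j=-\delta$, and $g^0$ vanishes at all other points within distance $w$ of $j$ or $n$. By the exponential decay of the weights,
$$g^1_{m-l}\ge\delta\big(|h(m-l,j)|-\varepsilon_w\big),\qquad g^{l+1}_n\le\delta\varepsilon_w,$$
where $\varepsilon_w\to0$ as $w\to\infty$, independently of $\delta$ and $P$.

The rows $m-l+1,\dots,m$ of $h$ are nonnegative, so $g^{l+1}_m\ge\kappa^lg^1_{m-l}$. Fix $w$ so large that $g^{l+1}_m-g^{l+1}_n\ge c\delta$. Proposition 3.3 and (3.9) then give
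$$\rho_P(m,n)+c\delta-O(1/P)\le f^{l+1}_m-f^{l+1}_n\le q^{-l-1}\rho_P(m,n)=\rho_P(m,n)+O(1/P).$$
This is impossible for large $P$.

*Step 4: admissibility.* Suppose that $i\succeq j$ with $i<j$. Apply Proposition 3.5 to the reversed preorder, which is also invariant. We obtain a sequence of integers tending to $-\infty$ along which $\tau$ does not decrease, which is impossible. So $i\succeq j$ implies $i\ge j$. If also $\tau_i=\tau_j$, then $j\succeq i$ by definition, and hence $i=j$.

**(c) ⇒ (a).** *Step 1: components.* Join two integers when they are comparable. By Proposition 3.5, every integer $n$ starts a chain $n=n_0\succeq n_1\succeq\cdots$ tending to $-\infty$. Each component therefore contains two integers congruent modulo $s$, and it is invariant under translation by their difference. Up to translation there are at most $s$ components. Hence all components have a common period $P\in s\mathbb N$.

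If $Z$ is a component, then $1_{Z\cap[N,\infty)}$ is increasing. Its image under $H$ vanishes at $n_i$ for large $i$, so it is nonnegative at $n$. Letting $N\to-\infty$ gives
$$H1_Z\ge0.\tag{3.10}$$

*Step 2: a metric.* For $m\succeq n$ with $m\ne n$, give the edge $\{m,n\}$ the length $\tau_m-\tau_n$. Add an edge of length $\Lambda$ whenever $0<m-n\le P$. Let $d$ be the path metric. It is bounded away from zero on distinct points, and $d(j,k)\le\Lambda|j-k|$. By periodicity, $d(j,k)\le c|j-k|$ within each component of Step 1, with $c$ independent of $\Lambda$.

Let $f$ be $d$-Lipschitz. Both sequences $\tau\pm f$ are increasing. By truncation and dominated convergence, so are their images under $H$. Thus $|Hf(m)-Hf(n)|\le\tau_m-\tau_n$ for $m\succeq n$.

Now let $0<m-n\le P$, and choose one representative of each component in $[m-P,m-1]$. By (3.10), each of $Hf(m)$ and $Hf(n)$ lies within $c$ of a convex combination of the values of $f$ at these representatives. Again $c$ is independent of $\Lambda$. Hence $|Hf(m)-Hf(n)|\le\Lambda+2c$. We have checked all edges, so $H$ multiplies Lipschitz constants for $d$ by at most $\lambda=1+2c/\Lambda$.

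*Step 3: convergence.* Let $T$ be a $q$-contraction with $T0=0$, and choose $\Lambda$ so that $q\lambda<1$. Let $a_m$ be the Lipschitz constant of $u$ on $(-\infty,m]$. For a functional $x'$ of norm one, extend $k\mapsto x'(Tu_k)$ from $(-\infty,m-1]$ by Lemma 2.2. Step 2 and (3.2) give $a_m\le q\lambda a_{m-1}+c$. So $u$ is Lipschitz on $\mathbb Z$.

Let $b_N$ be its Lipschitz constant on $[N,\infty)$, and now extend $x'(Tu_k)$ from that set. For $k<N$, the extension differs from $x'(Tu_k)$ by $O(N-k)$. Therefore $b_{N'}\le q\lambda b_N+o(1)$ as $N'\to\infty$, and so $b_N\to0$. In particular $u_{n+1}-u_n\to0$. Dominated convergence gives
$$(1-q)\|u_n\|\le\|u_n-Tu_n\|\le\sum_k|h(n,k)|\,\|u_k-u_n\|+\|e_n\|\to0.$$
Proposition 3.2(b) completes the proof. □

**Theorem 3.9.** *For a process satisfying (C2), the following are equivalent.*

(a) *For every nonexpansive mapping of a Banach space that has a fixed point, all runs are bounded, and they converge to a fixed point when the space is finite-dimensional.*

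(b) *Condition (C1) holds, all weights are nonnegative, and the process is aperiodic.*

*Suppose that these hold. Let $T$ be nonexpansive on a normed space $X$, and let the entries of $\xi_0$ lie within distance $\Delta$ of a fixed point. Then*
$$\|u_n-Tu_n\|\le\frac{c\Delta}{\sqrt{n+1}},\tag{3.11}$$
*where $c$ depends only on the process. If $(u_n)$ has a strong cluster point, the run converges strongly to a fixed point. If $X$ is a uniformly convex Banach space with Fréchet differentiable norm, the run converges weakly to a fixed point.*

*Proof.* Assume (a). Propositions 3.2(d) and 3.6 give (C1) and $h\ge0$. If the process is not aperiodic, there is a complex number $\zeta\ne1$ with $|\zeta|=1$ and $\zeta^{n-k-1}=1$ whenever $h(n,k)\ne0$. Then $u_n=\zeta^n$ satisfies $u=H(\zeta u)$. This is a nonconvergent run for a rotation of the plane, contrary to (a).

Assume (b), and translate the given fixed point to $0$. Boundedness and (3.11) follow from (3.2) and (3.7).

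For $x\in X$ and $N\ge0$, put $w_k=x$ for $k\le N$ and $w_n=H(Tw)(n)$ for $n>N$. By induction, $W_{N,n}:x\mapsto w_n$ is nonexpansive and fixes every fixed point of $T$. For $x=u_N$ and $n>N$,
$$\|w_n-u_n\|\le\max_{N\le k<n}\|w_k-u_k\|+\sum_{k<N}h(n,k)\|u_N-u_k\|+\|e_n\|.$$
By (3.7), the last two terms have sum $O(\Delta/\sqrt{N+1})$ over all $n>N$. Hence
$$\sup_{n\ge N}\|W_{N,n}u_N-u_n\|\to0\quad\text{as }N\to\infty.\tag{3.12}$$
It follows that $\lim\|u_n-x^*\|$ exists for every fixed point $x^*$. A strong cluster point is fixed by (3.11), so it is the limit. This also proves (a).

For weak convergence we adapt Reich's argument [20]. Suppose that $x^*\ne y^*$ are weak cluster points. They are fixed points by Lemma 2.3. For $t\in(0,1)$, put $y_n=tu_n+(1-t)x^*$. Then
$$\|W_{N,n}y_N-x^*\|\le t\|u_N-x^*\|,\qquad\|W_{N,n}y_N-W_{N,n}u_N\|\le(1-t)\|u_N-x^*\|.$$
By (3.12), $\|W_{N,n}u_N-x^*\|-\|u_N-x^*\|\to0$ uniformly in $n\ge N$. Uniform convexity and (3.12) now give $\sup_{n\ge N}\|W_{N,n}y_N-y_n\|\to0$. Since $W_{N,n}$ fixes $y^*$, the limit of $\|y_n-y^*\|$ exists.

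Let $x'$ be the derivative of the norm at $x^*-y^*$. Uniformly in $n$,
$$\|y_n-y^*\|=\|x^*-y^*\|+t\,x'(u_n-x^*)+o(t).$$
Letting $t\to0$ shows that $x'(u_n)$ converges. Thus $\|x^*-y^*\|=x'(x^*-y^*)=0$, a contradiction. □

**Theorem 3.10.** *Fix any process and any $L>0$, and apply the process to $T=I-A$. At least one of the following holds.*

(a) *There is a nondecreasing $L$-Lipschitz $A:\mathbb R\to\mathbb R$ with a zero for which some run does not converge to a zero.*

(b) *There are $p\in[2,\infty)$, a finite-dimensional subspace $X$ of $L_p$, and a strongly accretive $L$-Lipschitz $A:X\to X$ with a unique zero for which the process has a cycle.*

*Proof.* Suppose that (a) fails, and put $K=L/4$.

*Step 1: a family of recursions.* Substitute $T=(1-K-z)I+KS$ in (3.1), and solve the triangular equations for the linear terms. This gives a recursion of the form (3.1) for $S$, whose matrices are polynomials in $z$. Denote its weights by $h_z$ and its operator by $H_z$.

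For $z=0$ this recursion is a process. It satisfies the hypothesis of Proposition 3.2(d), because $K(I-S)$ is nondecreasing and $2K$-Lipschitz for every nonexpansive $S:\mathbb R\to\mathbb R$. So it satisfies (C1) and (C3). In the rest of the proof, $\tau$ and $\gamma$ refer to $H_0$.

By continuity, (C1) persists for small $z$. A two-sided solution $u$ of the recursion for $z=0$, with input $v$, also solves the recursion for $z$ with input $v+zu/K$. Apply this to $(u,v)=(1,1)$ and $(u,v)=(\tau,\tau+\gamma)$. Proposition 3.2(a) yields
$$H_z1=\frac K{K+z},\qquad H_z\tau(m)-H_z\tau(n)=\frac K{K+z}(\tau_m-\tau_n).\tag{3.13}$$

*Step 2: nonconstant polynomials.* For $\ell\in\mathbb R$, the finite sum
$$Q_{m,\ell}(z)=\sum_{k:\ \tau_k>\ell}h_z(m,k)$$
is a polynomial. If $\tau_m>\tau_n$, then $Q_{m,\ell}-Q_{n,\ell}$ is nonconstant for some $\ell$. Otherwise $h_z(m,\cdot)-h_z(n,\cdot)$ would give each level set of $\tau$ a total weight independent of $z$, contradicting (3.13).

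In the same way, the first identity in (3.13) shows that $Q_{m,\ell(m)}$ is nonconstant for some $\ell(m)$. We can take $\ell(m+s)=\ell(m)+s$. When $\tau_m-\tau_n$ exceeds a fixed constant, $Q_{n,\ell(m)}=0$. Only finitely many other pairs exist up to simultaneous shifts by multiples of $s$. Consequently there is a finite family $\mathcal Q$ of nonconstant polynomials such that
$$\tau_m>\tau_n\quad\Longrightarrow\quad Q_{m,\ell}-Q_{n,\ell}\in\mathcal Q\ \text{ for some }\ell.\tag{3.14}$$

*Step 3: a differential operator.* Let $Y$ be the space of real trigonometric polynomials of degree at most $2\max_{Q\in\mathcal Q}\deg Q$, with the supremum norm. Replace $z$ by $G=\varepsilon\,d/dt$. Choose $\varepsilon>0$ so small that $\|G\|\le K$ and the resulting recursion on $Y$ satisfies (C1). Let $\tilde H$ be its operator, with weights $\tilde h=h_G$. Since $G1=0$, the operator $\tilde H$ agrees with $H_0$ on sequences of constant functions.

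If $Q=\sum_{i=0}^kq_iz^i\in\mathcal Q$ has degree $k$, then
$$\big[Q(G)(1+a\sin^kt)^2\big](0)=q_0+2a\,k!\,\varepsilon^kq_k.$$
This is negative for a suitable real $a$. After normalizing, we find $g>0$ such that each $Q\in\mathcal Q$ admits $b\in Y$ with
$$0\le b\le1,\qquad[Q(G)b](0)\le-g.\tag{3.15}$$

*Step 4: the cycle.* Let $4\delta$ be the least positive difference of two values of $\tau$. Choose $w$ so large that, whenever $\tau_m>\tau_n$, the set $W=\{k:\tau_n-w\le\tau_k\le\tau_m+w\}$ satisfies
$$\sum_{k\notin W}\big(\|\tilde h(m,k)\|+\|\tilde h(n,k)\|\big)\le g/2.$$
Let $P$ be large and $(m,n)$ reduced. Take $\ell$ and $b$ from (3.14) and (3.15), and let $\varphi=\varphi^a$ with $a=(\tau_m+\tau_n)/2-\gamma$.

For $j,k\in W$, both angles in (3.3) have modulus at most $\pi/2+O(1/P)$. If $\tau_j>\tau_k$, it follows that
$$\rho_P(j,k)\ge\tfrac12(\tau_j-\tau_k)\ge2\delta,\qquad\varphi_k-\varphi_j\le\tfrac12\rho_P(j,k).$$
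Apply Lemma 2.4 with $d=\rho_P$ and $V=\{j\in W:\tau_j>\ell\}$. The last inequalities give $\varphi'=\varphi-\delta1_{\{\tau>\ell\}}$ on $W$. Hence $f=\varphi-(\varphi-\varphi')b$ satisfies, by Proposition 3.3 and (3.15),
$$\big[\tilde Hf(m)-\tilde Hf(n)\big](0)\ge\rho_P(m,n)-O(1/P)+\delta g-\delta g/2.$$

For large $P$, the right side exceeds $\rho_P(m,n)$ for all reduced pairs. There are finitely many pairs modulo $P$, so Proposition 3.4 applies with some $q<1$. It gives a $q$-contraction $S$ of $X=Y^J$ and a nonconstant periodic $u=\tilde H(Su)$. By Proposition 3.2(a), $u$ is a cycle of the original process for
$$A=K(I-S)+G,$$
where $G$ acts on each coordinate.

*Step 5: the norm.* In the supremum norm, $A$ is $3K$-Lipschitz. The operators $e^{-tG}$ are isometries, so $\|I-tG\|\le1+O(t^2)$. Hence $I-tA=(1-tK)I-tG+tKS$ has Lipschitz constant at most $1-tK(1-q)+O(t^2)$. Fix $t>0$ for which this is less than one.

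Regard $X$ as a space of functions on $J$ disjoint circles. By Lemma 2.5, for large $p$ the operator $A$ is $L$-Lipschitz and $I-tA$ is a contraction in the $L_p$ norm. Thus $A$ is strongly accretive and has a unique zero, which proves (b). □

**Remark 3.11.** Tseng's method (1.3) converges on the real line when $\mu L<1$ [24], so it falls under (b). The common adaptive rule
$$\mu_{n+1}=\min\Big\{\mu_n,\ \sigma\frac{\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\},\qquad\sigma\in(0,1),$$
does not prevent the cycle. Indeed, we may take $L\le\sigma/\mu_0$, and then the rule never changes the step.

## 4. NUMERICAL EXAMPLES

We now apply the criteria to specific processes. All computations are exact.

**Example 4.1.** Let $\alpha\in[0,1)$, $\beta\in(0,1)$ and $\nu\in(0,1]$. Relaxing the last step of (1.2) gives
$$\begin{cases}z_n=x_n+\alpha(x_n-x_{n-1}),\\ y_n=(1-\beta)z_n+\beta Tz_n,\\ x_{n+1}=(1-\nu)y_n+\nu Ty_n.\end{cases}\tag{4.1}$$
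*This process has all the convergence properties in Theorems 3.8 and 3.9 if*
$$(1-\beta)(1-\nu)\ge\frac{4\alpha}{(1+\alpha)^2}.\tag{4.2}$$
*Otherwise it has a cycle for a contraction of some $\ell_p^J$.*

To prove this, put $a=(1-\beta)(1-\nu)$, $u_{2n}=z_n$ and $u_{2n+1}=y_n$. The eigenvalues $\lambda_1,\lambda_2$ of $M$ are the roots of $\lambda^2-a(1+\alpha)\lambda+a\alpha$. They lie in the open unit disc, and they are real exactly when (4.2) holds. The weights $h(n,n-1)$ are $\beta$ and $(1+\alpha)\nu$. Condition (C3) holds with
$$\gamma=\frac{2(1-\alpha)}{\beta+\nu},\qquad\tau_{2n}=2n,\qquad\tau_{2n+1}=2n+\beta\gamma.$$
The process is aperiodic because $h(3,1)=(1-\beta)(1+\alpha)\nu>0$.

Suppose that (4.2) holds. If $a=0$, then $\alpha=0$ and the weights are clearly nonnegative. If $a>0$, a value of $T$ from step $n$ enters $x_{n+j}$ with a positive multiple of $\sum_{i=0}^{j-1}\lambda_1^i\lambda_2^{j-1-i}\ge0$. For $j\ge1$, its coefficient in $z_{n+j}$ is $1/a$ times its coefficient in $x_{n+j+1}$. Its coefficient in $y_{n+j}$ is $1-\beta$ times that in $z_{n+j}$. So $h\ge0$, and both theorems apply.

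Suppose that (4.2) fails. Consider the run for $T=0$ with $x_{-1}=x_0=1$. For $n\ge0$ it satisfies
$$\sum_{k<0}h(2n,k)=z_n,\qquad\sum_{k<0}h(2n+1,k)=(1-\beta)z_n.$$
If $a=0$, then $z_1=-\alpha<0$. If $a>0$, the roots are not real, so $z_n=x_{n+1}/a$ changes sign. By periodicity, every row of $h$ therefore has a negative tail sum.

An admissible order would give, by Proposition 3.5, some $k$ and $P\in s\mathbb N$ with $k+P\succeq k$. For every $N$ we would then have
$$H1_{(-\infty,N)}(k)\ge H1_{(-\infty,N)}(k+iP)\to0\qquad(i\to\infty).$$
So row $k$ would have no negative tail sum. Hence there is no admissible order, and Theorem 3.8 gives a cycle.

For $\nu=1$, which is the inertial normal S-iteration, (4.2) forces $\alpha=0$. For $\beta=\nu=1/2$, it allows exactly $\alpha\le7-4\sqrt3\approx0.0718$. For the values $\alpha=0.4$ and $\beta=0.5$ used in the Euclidean experiments of [22], no $\nu\in(0,1]$ satisfies (4.2).

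**Example 4.2.** Consider
$$u_n=\tfrac15\big(Tu_{n-1}+Tu_{n-2}+Tu_{n-3}-Tu_{n-4}+Tu_{n-5}+Tu_{n-6}+Tu_{n-7}\big).\tag{4.3}$$
Here $s=1$, $M$ is nilpotent and $\tau_n=n$. Let $m\succeq n$ mean that $m=n$ or $m-n\ge2$. With $Q(w)=1+w+w^2-w^3+w^4+w^5+w^6$, we have
$$\begin{aligned}(1-w^2)Q&=(1-w^3)+(w-w^3)+(w^5-w^7)+(w^5-w^8),\\(1-w^3)Q&=(1-w^3)+(w-w^3)+(w^2-w^7)+(w^6-w^8)+(w^6-w^9).\end{aligned}$$
Read $w$ as the shift $f_n\mapsto f_{n-1}$, so that $H=wQ(w)/5$. Every bracket is nonnegative on increasing sequences, and the gaps $2$ and $3$ generate the order. So the order is admissible.

By Theorem 3.8, (4.3) converges for every contraction of every Banach space, although the absolute values of its weights sum to $7/5$. By Proposition 3.6, it has an unbounded run for a nonexpansive mapping of $\ell_\infty$ with a fixed point.

Table 1 summarizes the examples. The processes in its second row have nonnegative weights and a weight of excess one. Picard's iteration has only the excess zero.

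**TABLE 1.** Validity in all Banach spaces, in the sense of Theorems 3.8(a) and 3.9(a).

| Process | Contractions | Nonexpansive mappings |
|---|---|---|
| Picard | yes | no |
| Mann, Ishikawa, S and normal S, with parameters in $(0,1)$ | yes | yes |
| Inertial normal S (1.2), with $\alpha,\beta\in(0,1)$ | no | no |
| Relaxed process (4.1) | exactly under (4.2) | exactly under (4.2) |
| Process (4.3) | yes | no |

## 5. CONCLUSIONS

For nondegenerate processes with constant coefficients, validity in all Banach spaces can be read from the weights. Contractions require an admissible order, and nonexpansive mappings require nonnegative aperiodic weights. For Lipschitz accretive operators, no process of the form (3.1) is valid in all Banach spaces.

These results separate the three ingredients combined in [22]. The normal S-step needs no geometric assumption. Constant inertia can be added to it exactly when the last step is relaxed as in (4.2). Tseng's correction depends on the geometry of the space, and no finite number of further stages or inertial terms with constant coefficients removes this dependence. We have not treated nonperiodic parameter sequences, or the exact parameter ranges in one fixed $L_p$ space.
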